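# Sharp Generalization Bounds for Learning Algorithms with Log-Concave Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

For Lipschitz losses, rate-distortion theory bounds the generalization error of a learning algorithm using only the marginal distribution of its output. We ask how much overfitting this distribution actually permits, and we answer up to universal constants for every log-concave distribution. Let $\Sigma$ be its covariance matrix. Over all data distributions, all $\mathfrak L$-Lipschitz and $\sigma$-subgaussian losses, and all algorithms with this output distribution, the largest expected generalization error on $n$ samples is of order
$$\sigma\sqrt{\tfrac1n\log\det\bigl(\mathrm I+\mathfrak L^2\Sigma/\sigma^2\bigr)}$$
whenever this quantity is at most $\sigma$. Without subgaussianity, it is of order $\mathfrak L\sqrt{\operatorname{tr}\Sigma/n}$ for every $n$. These rates are dimension-free and require no convexity, smoothness, stability, or finite mutual information. In dimension $d$, they can be smaller by a factor of order $\sqrt d$ than any bound that is monotone in the rate-distortion function. The proof (i) compresses the hypothesis by a chain of anisotropic resampling steps, and (ii) shows that the compression error is shared among the $n$ samples. It also gives a Bessel inequality for the Wasserstein distance, and upper bounds for output distributions that are not log-concave.

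## 1. Introduction

A stochastic learning algorithm receives a dataset $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ and returns a hypothesis $W\in\mathbb R^d$. For a loss $\ell(z,w)$, its *generalization error* is the gap between the population and empirical risks,
$$\operatorname{gen}(S,W):=\mathcal L(W)-\frac1n\sum_{i=1}^n\ell(Z_i,W),\qquad \mathcal L(w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)].$$

One line of research controls this gap by the mutual information $I(S;W)$ (Russo and Zou, 2016; Xu and Raginsky, 2017), or by the individual terms $I(Z_i;W)$ (Bu et al., 2020). These quantities depend on the joint distribution of the data and the output, and they can be infinite.

A second line replaces the algorithm by a lossy compression of it. Sefidgaran et al. (2022) showed that, for an $\mathfrak L$-Lipschitz and $\sigma$-subgaussian loss and every $\epsilon>0$,
$$|\mathbb E[\operatorname{gen}(S,W)]|\le\sqrt{\frac{2\sigma^2\,\mathfrak{RD}(\epsilon/(2\mathfrak L);P_W)}{n}}+\epsilon,\tag{1}$$
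where $\mathfrak{RD}$ is the rate-distortion function. A notable feature of (1) is that the algorithm enters only through its marginal distribution $P_W$. Chaining (Asadi et al., 2018; Zhou et al., 2022) refines bounds of this kind, and Liu (2025) proved that a rate-distortion integral is sharp for a Gaussian process evaluated at an index with prescribed distribution.

A third line uses optimal transport. Wang et al. (2019) bound the gap by the Wasserstein distance between $P_{W|S}$ and $P_W$, and Rodríguez-Gálvez et al. (2021) by the average distance between $P_{W|Z_i}$ and $P_W$. When $P_W$ is strongly log-concave, Talagrand's inequality converts these distances back into mutual information.

The form of (1) suggests a question that, to our knowledge, has not been addressed. *Given only $P_W$, what is the largest possible generalization error?* One might expect a rate-distortion integral to be the answer. We show that it is not, and we determine the answer for every log-concave $P_W$ (Theorem 7).

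For example, let $P_W$ be uniform on any convex body with covariance $\mathrm I/d$, and let $\sigma=\mathfrak L=1$. Every valid bound that is monotone in the rate-distortion function is then at least of order $\min\{1,\sqrt{d/n}\}$ (Proposition 8). The true worst case is of order $1/\sqrt n$. Thus, although uniform convergence needs $n\gtrsim d$ even for convex Lipschitz losses (Feldman, 2016), an algorithm with such an output distribution cannot exploit this, even with a non-convex loss.

The reason is that (1) charges the full compression error to each of the $n$ samples. We construct a compression whose squared error is paid only once in total (Theorem 2). At zero rate, this becomes a Bessel inequality for optimal transport (Theorem 3). The main external ingredient is the covariance estimate of Guan (2024), which led to the solution of Bourgain's slicing problem (Klartag and Lehec, 2025).

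## 2. Preliminaries

### 2.1 Notation and problem setup

All spaces are standard Borel, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $X\sim X'$ for equality in distribution, $S-W-\hat W$ for a Markov chain, and $\mathsf W_2$ for the quadratic Wasserstein distance.

A loss is $\mathfrak L$-*Lipschitz* if $|\ell(z,w)-\ell(z,w')|\le\mathfrak L\|w-w'\|$ for all $z,w,w'$. It is $\sigma$-*subgaussian* if $\ell(Z,w)$ is $\sigma$-subgaussian under $\mu$ for each $w$. We always assume that $\ell(Z,w)$ and $\operatorname{gen}(S,W)$ are integrable. We set
$$\mathfrak{RD}(\epsilon;P_W):=\inf\{I(W;\hat W):\mathbb E\|W-\hat W\|\le\epsilon\},\qquad R_\theta(\Sigma):=\log\det(\mathrm I+\Sigma/\theta).$$
Note that $\theta R_\theta(\Sigma)\le\operatorname{tr}\Sigma$.

We use two standard information inequalities. If $\Gamma$ is the KL divergence of $P_S$ from a product measure, then for every random variable $Y$,
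$$\sum_{i=1}^nI(Z_i;Y)\le I(S;Y)+\Gamma.\tag{2}$$
If an event $E$ has probability at most $q<1$ under $P_X\otimes P_Y$, then
$$P_{X,Y}(E)\le\frac{I(X;Y)+\log2}{\log(1/q)}.\tag{3}$$

### 2.2 Technical background on log-concave distributions

A distribution is *log-concave* if it has a log-concave density on some affine subspace. Point masses are included. It is *isotropic* if it has mean zero and identity covariance. Below, $G$ is a standard Gaussian vector independent of everything else.

**(F1)** Affine images of log-concave vectors are log-concave, and $\mathbb E\|X\|^4\le C(\mathbb E\|X\|^2)^2$ for log-concave $X$ (Brazitikos et al., 2014).

**(F2)** Let $\pi$ have a density proportional to $e^{-x^\top Bx/2}$ times a log-concave function, with $B\succ0$. Every $\nu$ can be coupled with $\pi$ so that $\mathbb E[(X-X')^\top B(X-X')]\le2D_{KL}(\nu\|\pi)$ (Talagrand, 1996; Cordero-Erausquin, 2002).

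**(F3)** Let $X$ have finite second moment and let $Y_s=\sqrt sX+G$. Then (Guo et al., 2005)
$$I(X;Y_b)=\frac12\int_0^b\mathbb E\|X-\mathbb E[X|Y_s]\|^2\,ds\le\frac12\log\det(\mathrm I+b\operatorname{Cov}X).$$

**(F4)** There is a universal $C_0$ such that every isotropic log-concave $X\in\mathbb R^N$ satisfies
$$\mathbb E\|\mathbb E[X|Y_s]\|^2\le C_0\,sN\qquad(s>0).$$
Indeed, with $A_s=\operatorname{Cov}(X|Y_s)$, the left side equals $\int_0^s\mathbb E\operatorname{tr}A_t^2\,dt$, and Guan (2024) proved $\mathbb E\operatorname{tr}A_t^2\le C_0N$. See Klartag and Lehec (2025, equations (9)–(10) and Lemma 2.3).

**(F5)** A log-concave density on $\mathbb R^N$ with covariance $\Sigma$ is bounded by $C^N(\det\Sigma)^{-1/2}$. This is the slicing theorem (Klartag and Lehec, 2025), combined with the comparison between the maximum of the density and its value at the mean (Fradelizi, 1997). We use it only for a lower bound.

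## 3. Generalization Bounds via the Output Distribution

### 3.1 Compressibility of an algorithm with log-concave output

The expected generalization error involves the samples one at a time. We may therefore compare an algorithm with its compressed version through a different coupling for each sample.

**Definition 1.** The *sample-wise distortion* between two outputs $W$ and $\hat W$ is
$$\mathsf D(W,\hat W):=\sum_{i=1}^n\mathbb E\,\mathsf W_2^2\bigl(P_{W|Z_i},P_{\hat W|Z_i}\bigr).$$

Equivalently, it is the minimum of $\sum_i\mathbb E\|W-W_i'\|^2$ over random vectors $W_i'$ with $(Z_i,W_i')\sim(Z_i,\hat W)$. For the measurable selection and gluing of couplings, see Villani (2009). If $\hat W\sim W$, the expected population risks agree. The Cauchy–Schwarz inequality then gives, for every $\mathfrak L$-Lipschitz loss,
$$\bigl|\mathbb E[\operatorname{gen}(S,W)-\operatorname{gen}(S,\hat W)]\bigr|\le\mathfrak L\sqrt{\mathsf D(W,\hat W)/n}.\tag{4}$$

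Our first result bounds $\mathsf D$ independently of $n$. We allow dependent samples, because we will later condition on side information.

**Theorem 2.** *Let $W$ be log-concave with covariance $\Sigma$ and jointly distributed with $S$. Let $\Gamma<\infty$ be the KL divergence of $P_S$ from a product measure. For every $\theta>0$, there exists $\hat W\sim W$ with $S-W-\hat W$ such that*
$$I(W;\hat W)\le C\bigl(R_\theta(\Sigma)+\Gamma\bigr),\qquad \mathsf D(W,\hat W)\le C\theta\bigl(R_\theta(\Sigma)+\Gamma\bigr).$$

The theorem is proved in Appendix A.1. For comparison, observing $W$ through Gaussian noise of variance $\theta$ has rate at most $R_\theta/2$ and squared error at most $\theta R_\theta$. In (1), this costs $\epsilon=2\mathfrak L\sqrt{\theta R_\theta}$. For i.i.d. data, Theorem 2 achieves a rate of the same order with $\epsilon=C\mathfrak L\sqrt{\theta R_\theta/n}$.

Letting the rate tend to zero gives the next result, proved in Appendix A.2.

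**Theorem 3 (Bessel inequality for transport).** *Let $Z_1,\dots,Z_n$ be independent, and let $W$ be log-concave with covariance $\Sigma$ and jointly distributed with them. Then*
$$\sum_{i=1}^n\mathbb E\,\mathsf W_2^2(P_{W|Z_i},P_W)\le C\operatorname{tr}\Sigma.\tag{5}$$
*Moreover, there exist $W_i'\sim W$, with $W_i'$ independent of $Z_i$, such that*
$$\sum_{i=1}^n\mathbb E\bigl[(W-W_i')(W-W_i')^\top\bigr]\preceq C\,\Sigma.\tag{6}$$

The classical Bessel inequality $\sum_i\operatorname{Cov}(\mathbb E[W|Z_i])\preceq\Sigma$ controls conditional means. Theorem 3 controls the entire conditional distributions. Up to normalization, the terms in (5) are the sensitivity indices of Borgonovo et al. (2025), so these indices have a universally bounded sum for log-concave outputs.

### 3.2 Upper bounds on the expected generalization gap

We state the main upper bound for an arbitrary algorithm, with side information $V$ that makes its output log-concave. It is proved in Appendix A.3.

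**Theorem 4.** *Suppose that the loss is $\mathfrak L$-Lipschitz and $\sigma$-subgaussian. Let $V$ be jointly distributed with $(S,W)$, and suppose that $P_{W|V}$ is almost surely log-concave, with covariance $\Sigma_V$. Then*
$$|\mathbb E[\operatorname{gen}(S,W)]|\le C\sqrt{\frac{\sigma^2}{n}\Bigl(I(S;V)+\mathbb E\log\det\bigl(\mathrm I+\mathfrak L^2\Sigma_V/\sigma^2\bigr)\Bigr)}.$$

The choice $V=W$ recovers the bound of Xu and Raginsky (2017) up to a constant. A constant $V$ gives a bound for log-concave outputs with no mutual information term. Intermediate choices cover multimodal outputs, still using only $P_W$. The next two corollaries are proved in Appendix A.4.

**Corollary 5 (Beyond log-concavity).** *Let the loss be as in Theorem 4, and let $P_W$ have covariance $\Sigma$.*

*i. If $P_W$ is a mixture of $k$ log-concave distributions, then*
$$|\mathbb E[\operatorname{gen}(S,W)]|\le C\sigma\sqrt{\frac{\log k+\log\det(\mathrm I+\mathfrak L^2\Sigma/\sigma^2)}{n}}.$$

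*ii. If $P_W$ has a density $p$ such that $p(w)e^{-s\|w\|^2/2}$ is log-concave for some $s\ge0$, then*
$$|\mathbb E[\operatorname{gen}(S,W)]|\le C\sigma\sqrt{\frac{\log\det\bigl(\mathrm I+(s+\mathfrak L^2/\sigma^2)\Sigma\bigr)}{n}}.$$

**Corollary 6 (Lipschitz loss only).** *Let $P_W$ be log-concave with covariance $\Sigma$. If the loss is $\mathfrak L$-Lipschitz for the $\ell_p$ norm, $1\le p\le2$, then*
$$|\mathbb E[\operatorname{gen}(S,W)]|\le\frac{C\mathfrak L}{\sqrt n}\Bigl(\sum_{l=1}^d\Sigma_{ll}^{p/2}\Bigr)^{1/p}.$$

### 3.3 Matching lower bounds

Let $\mathfrak G_n(P;\mathfrak L,\sigma)$ be the supremum of $|\mathbb E[\operatorname{gen}(S,W)]|$ over all data spaces and distributions, all $\mathfrak L$-Lipschitz and $\sigma$-subgaussian losses, and all algorithms with $P_W=P$. We write $\sigma=\infty$ when subgaussianity is not required. The following theorem, proved in Appendix A.5, answers our question.

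**Theorem 7.** *Let $P$ be any log-concave distribution with covariance $\Sigma$, and let $R=\log\det(\mathrm I+\mathfrak L^2\Sigma/\sigma^2)$. For every $n\ge1$,*
$$c\,\sigma\min\bigl\{1,\sqrt{R/n}\bigr\}\le\mathfrak G_n(P;\mathfrak L,\sigma)\le C\sigma\sqrt{R/n},$$
$$c\,\mathfrak L\sqrt{\operatorname{tr}\Sigma/n}\le\mathfrak G_n(P;\mathfrak L,\infty)\le C\mathfrak L\sqrt{\operatorname{tr}\Sigma/n}.$$

The lower bounds hold for each $P$ separately, and their losses are bounded and nonnegative. Our last result, proved in Appendix A.6, shows that the rate-distortion function cannot yield Theorem 7.

**Proposition 8.** *There is a universal $d_0$ with the following property. If $d\ge d_0$ and $P$ is log-concave with covariance $\mathrm I/d$, then some distribution $P'$ on the unit ball satisfies $\mathfrak{RD}(\epsilon;P')\le\mathfrak{RD}(\epsilon;P)$ for all $\epsilon\ge0$, while for all $n$,*
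$$\mathfrak G_n(P';1,1)\ge c\min\bigl\{1,\sqrt{d/n}\bigr\}\qquad\text{and}\qquad\mathfrak G_n(P;1,1)\le C/\sqrt n.$$
*The same holds for the rate-distortion function with root-mean-square distortion.*

Thus no generally valid bound that is monotone in the rate-distortion function, including (1) and rate-distortion integrals, can match Theorem 7. The proposition also shows that log-concavity cannot simply be dropped from Corollary 6.

## 4. Proof Outline

### 4.1 Compression by anisotropic resampling

One *resampling step* observes the hypothesis through Gaussian noise and draws a new hypothesis from the posterior. This is a step of the proximal sampler of Lee et al. (2021), which is closely related to stochastic localization (Eldan, 2013). It preserves the output distribution. By (F2), the cost of this step for $Z_i$ is bounded by the information the hypothesis carries about $Z_i$, and by (2) these informations add up to a quantity independent of $n$.

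We chain such steps at decreasing rates, in the spirit of Zhou et al. (2022). With isotropic noise, the costs at many scales can be comparable, and summing them loses a logarithm. Two ideas remove this loss.

The first is that a weak observation of an already compressed log-concave vector transmits much less than the channel capacity.

**Lemma 9.** *Let $X\in\mathbb R^N$ be isotropic and log-concave, and let $U$ be jointly distributed with $X$. With $C_1=\sqrt{8C_0}$,*
$$\mathbb E\|\mathbb E[X|U]\|^2\le C_1\sqrt{N\,I(U;X)},\tag{7}$$
$$I\bigl(U;\sqrt bX+G\bigr)\le\frac{C_1b}{2}\sqrt{N\bigl(I(U;X)+bN/2\bigr)}\qquad(b>0).\tag{8}$$

When $I(U;X)\lesssim bN$, the right side of (8) is of order $b^{3/2}N$, whereas the capacity is of order $bN$.

The second idea spends this gain on making the noise anisotropic. Split the coordinates into the blocks $\mathcal B_j=\{2^j,\dots,2^{j+1}-1\}$. The step of rate $2^k$ observes block $j$ with precision $\beta_{k-j}$, where
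$$\beta_t:=4^t\quad(t\ge0),\qquad\beta_t:=2^{3t/4}\quad(t<0).\tag{9}$$
Since $3/4<1$, the cost of this step in block $j$ decays geometrically in $|j-k|$ relative to the size of the block. Since $3/4>2/3$, inequality (8) keeps its rate of order $2^k$. This gives the following statement.

**Proposition 10.** *Let $X\in\mathbb R^d$, $d=2^{m+1}-1$, be isotropic and log-concave, and let $S$ and $\Gamma$ be as in Theorem 2. Suppose that $k_0\in\mathbb Z$ and $p_1,\dots,p_d\ge1$ satisfy*
$$\Gamma\le2^{k_0},\qquad\sum_l\log p_l\le2^{k_0},\qquad p_l=1\ \text{ for }l\ge2^{k_0}.$$
*Then there exists $\hat X\sim X$ with $S-X-\hat X$ and $I(X;\hat X)\le C2^{k_0}$. Moreover, there exist $X_i'$ with $(Z_i,X_i')\sim(Z_i,\hat X)$ such that*
$$\sum_{i=1}^n\sum_{l\in\mathcal B_j}p_l\,\mathbb E(X_l-X'_{i,l})^2\le C2^j\qquad\text{for all }0\le j\le m.\tag{10}$$

### 4.2 Overfitting with a prescribed output distribution

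For the lower bounds, we draw the hypothesis first and then generate the data with a small bias towards it. Subtracting the predictable part of the bias keeps the data exactly independent. This is a discrete form of the innovations representation in filtering (Kailath, 1968).

**Lemma 11.** *Let $P$ be any distribution and let $0<\kappa\le1/2$. For $t=1,\dots,M$, let $\nu_t$ be a probability measure and let $f_t(x,w)\in[-1,1]$ satisfy $\int f_t(x,w)\,\nu_t(dx)=0$ for all $w$. There exist $W\sim P$ and mutually independent $\xi_t\sim\nu_t$ such that, for every $t$,*
$$I(\xi_{\le t};W)\le t\kappa^2,\qquad\mathbb E f_t(\xi_t,W)=\kappa\int\mathbb E\operatorname{Var}\bigl(f_t(x,W)\,\big|\,\xi_{<t}\bigr)\,\nu_t(dx).$$

Taking the $\xi_t$ as data and their conditional distribution $P_{W|\xi_{\le M}}$ as the algorithm, we obtain overfitting whenever $f_t(x,W)$ cannot be predicted from $t\kappa^2$ nats of information. The three statements of this section are proved in Appendices A.7–A.9.

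## 5. Conclusion

We determined, up to universal constants, the worst-case expected generalization error compatible with a log-concave output distribution. It is governed by the covariance spectrum and can lie far below what the rate-distortion function certifies. Three questions remain: (i) to find the corresponding sharp tail bounds, where conditioning on the bad event destroys log-concavity; (ii) to determine the best constant in (5), which we made no attempt to optimize; and (iii) to characterize $\mathfrak G_n(P;\mathfrak L,\sigma)$ for arbitrary $P$, for which Theorem 4 gives an upper bound.

## Appendix A. Proofs

The proofs follow the order of the statements. Appendices A.7–A.9 do not depend on A.1–A.6.

### A.1 Proof of Theorem 2

We may assume $\Sigma\ne0$. After a translation and a rotation, write $W_l=\sqrt{\lambda_l}X_l$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $X$ is isotropic and log-concave. For the coordinates with $\lambda_l=0$, we take $X_l$ to be independent standard Gaussians. By adding such coordinates, we may assume $d=2^{m+1}-1$.

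Let $\Lambda=R_\theta(\Sigma)+\Gamma$, and choose $k_0\in\mathbb Z$ with $2\Lambda\le2^{k_0}<4\Lambda$. Set $p_l=\max\{1,\lambda_l/\theta\}$, so that $\sum_l\log p_l\le\Lambda$. If $\lambda_l>\theta$, then $l\log2\le\Lambda$, and hence $l<2^{k_0}$. Therefore Proposition 10 applies.

Set $\hat W_l=\sqrt{\lambda_l}\hat X_l$. Then $I(W;\hat W)\le C\Lambda$ and
$$\mathsf D(W,\hat W)\le\sum_j\sum_i\sum_{l\in\mathcal B_j}\lambda_l\,\mathbb E(X_l-X'_{i,l})^2.$$

For the blocks $j\le k_0$, we use $\lambda_l\le\theta p_l$. By (10), they contribute at most $C\theta2^{k_0+1}\le C\theta\Lambda$.

By (10), a block $j>k_0$ contributes at most
$$C2^j\lambda_{2^j}\le2C\sum_{2^{j-1}<l\le2^j}\lambda_l.$$
These ranges of $l$ are disjoint and lie above $2^{k_0}$. There $\lambda_l\le\theta$, so $\lambda_l\le\theta\log(1+\lambda_l/\theta)/\log2$. The total contribution of these blocks is thus at most $C\theta R_\theta(\Sigma)$. ∎

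### A.2 Proof of Theorem 3

We may assume that $W$ is centered and, by restricting to its support, that $\Sigma\succ0$. Apply Theorem 2 with $\Gamma=0$ to obtain $\hat W_\theta$. Then
$$\mathsf D(W,\hat W_\theta)\le C\operatorname{tr}\Sigma,\qquad I(Z_i;\hat W_\theta)\le CR_\theta(\Sigma)\to0\quad\text{as }\theta\to\infty.$$

Recall that $\mathsf W_2^2(\nu,\nu')\le2\int\|w\|^2\,d|\nu-\nu'|$. Since $\hat W_\theta\sim W$, we have for every $r>0$
$$\mathbb E\,\mathsf W_2^2(P_{\hat W_\theta|Z_i},P_W)\le2r\,\bigl\|P_{Z_i,\hat W_\theta}-P_{Z_i}\otimes P_W\bigr\|_1+4\,\mathbb E\bigl[\|W\|^2\mathbf 1_{\{\|W\|^2>r\}}\bigr].$$
By Pinsker's inequality, the left side tends to zero. The triangle inequality now gives (5).

Let $C$ be the constant in (5), and let $\mathcal M$ be the set of matrices attainable as the left side of (6). It is convex, since couplings can be mixed using an independent coin. For $Q\succ0$, applying (5) to $Q^{1/2}W$ gives some $H\in\mathcal M$ with
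$$\operatorname{tr}(QH)\le C\operatorname{tr}(Q\Sigma).\tag{11}$$

Suppose that $\mathcal M$ is disjoint from the open convex set $\{H:H\prec2C\Sigma\}$. Separation gives a nonzero $Q\succeq0$ with $\operatorname{tr}(QH)\ge2C\operatorname{tr}(Q\Sigma)>0$ for all $H\in\mathcal M$. For small $\varepsilon>0$, this contradicts (11) applied to $Q+\varepsilon\mathrm I$. Hence (6) holds with constant $2C$. ∎

### A.3 Proof of Theorem 4

Assume that the right side is finite, and let $\theta=\sigma^2/\mathfrak L^2$. Fix $v$ and work under the conditional distribution given $V=v$. Put
$$\Gamma_v=D_{KL}(P_{S|V=v}\|\mu^{\otimes n}),\qquad\Lambda_v=R_\theta(\Sigma_v)+\Gamma_v.$$
Theorem 2 provides $\hat W$ such that
$$D_{KL}\bigl(P_{S,\hat W|v}\,\big\|\,\mu^{\otimes n}\otimes P_{\hat W|v}\bigr)=I(S;\hat W|V=v)+\Gamma_v\le C\Lambda_v.$$

Under the product measure, $\operatorname{gen}(S,\hat W)$ is centered and $\sigma/\sqrt n$-subgaussian. The Donsker–Varadhan inequality therefore gives $|\mathbb E[\operatorname{gen}(S,\hat W)|V=v]|\le C\sigma\sqrt{\Lambda_v/n}$.

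Inequality (4) does not use the distribution of $S$. It shows that replacing $\hat W$ by $W$ costs at most $C\mathfrak L\sqrt{\theta\Lambda_v/n}=C\sigma\sqrt{\Lambda_v/n}$. Finally, average over $v$, using Jensen's inequality and $\mathbb E\Gamma_V=I(S;V)$. ∎

### A.4 Proofs of Corollaries 5 and 6

For any $V$, we have $\mathbb E\Sigma_V\preceq\Sigma$. Concavity and monotonicity of $\log\det$ give $\mathbb E R_\theta(\Sigma_V)\le R_\theta(\Sigma)$.

For Corollary 5.i, draw the mixture label $V$ from its conditional distribution given $W$. Then $I(S;V)\le\log k$.

For Corollary 5.ii, take $V=\sqrt sW+G$. The conditional density of $W$ is proportional to $p(w)e^{-s\|w\|^2/2+\sqrt s\langle V,w\rangle}$, which is log-concave. By (F3), $I(S;V)\le\frac12\log\det(\mathrm I+s\Sigma)$. In both cases Theorem 4 gives the claim.

For Corollary 6, take $W_i'$ as in (6), so that $\mathbb E\,\ell(Z_i,W_i')=\mathbb E\,\mathcal L(W)$. Let $\tau$ be an independent uniform index in $\{1,\dots,n\}$, and let $\Delta=W-W_\tau'$. Then $\mathbb E\Delta_l^2\le C\Sigma_{ll}/n$, and
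$$|\mathbb E[\operatorname{gen}(S,W)]|\le\mathfrak L\,\mathbb E\|\Delta\|_p\le\mathfrak L\Bigl(\sum_l(\mathbb E\Delta_l^2)^{p/2}\Bigr)^{1/p}.\qquad∎$$

### A.5 Proof of Theorem 7

The upper bounds are Theorem 4 with constant $V$ and Corollary 6 with $p=2$.

For the lower bounds, rescale the hypothesis and the loss so that $\mathfrak L=1$ and $\sigma\in\{1,\infty\}$. Assume also that $P$ is centered. We treat small and large eigenvalues separately.

**Small eigenvalues.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$ in $(0,\sigma^2]$, assuming there are any. Let $T$ be their sum and $e_l$ the corresponding orthonormal eigenvectors. Put $X_l(w)=\langle w,e_l\rangle/\sqrt{\lambda_l}$. We show that
$$\mathfrak G_n\ge c\sqrt{T/n}.\tag{12}$$

Keep only the complete blocks $\mathcal B_0,\dots,\mathcal B_m$ of these indices, and let $u_j=\min_{l\in\mathcal B_j}\lambda_l$. We have $\lambda_1=u_0$, and the block following $\mathcal B_j$ has at most $2^{j+1}$ eigenvalues, each at most $u_j$. Hence
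$$T\le3\sum_{j=0}^m2^ju_j.\tag{13}$$

Let $\chi$ be the clipping function onto $[-a,a]$. By (F1), we can choose a universal $a\ge1$ such that $\mathbb E(X_l-\chi(X_l))^2\le1/16$ for every $l$.

Each sample $Z_i$ will be a uniform sign vector indexed by $\mathcal B_0\cup\dots\cup\mathcal B_m$. Generate the signs $Z_{i,l}$ by Lemma 11, in increasing order of $l$, with $f(x,w)=x\chi(X_l(w))/a$ and $\kappa=c_1/\sqrt n$. Here $c_1\le1/2$ is a small universal constant.

Let $U_j$ collect the signs in the blocks up to $j$. Then $I(U_j;W)\le c_1^22^{j+1}$. By (7), for $c_1$ small enough,
$$\sum_{l\in\mathcal B_j}\mathbb E\operatorname{Var}(X_l|U_j)\ge\bigl(1-\sqrt2\,C_1c_1\bigr)2^j\ge\tfrac9{16}2^j.$$
The triangle inequality gives
$$\sum_{l\in\mathcal B_j}\mathbb E\operatorname{Var}(\chi(X_l)|U_j)\ge\bigl(\tfrac34-\tfrac14\bigr)^22^j=\tfrac142^j.$$
Conditioning on fewer signs can only increase the expected variance. Lemma 11 therefore yields, for every $i$,
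$$\sum_{l\in\mathcal B_j}\mathbb E\bigl[Z_{i,l}\,\chi(X_l)/a\bigr]\ge\frac{\kappa2^j}{4a^2}.\tag{14}$$

Up to an additive constant that makes it nonnegative, define the bounded loss
$$\ell(z,w)=-\frac1{\sqrt T}\sum_{j=0}^mu_j\sum_{l\in\mathcal B_j}z_l\,\frac{\chi(X_l(w))}{a}.$$
It is $1$-Lipschitz, because $\sum_j\sum_{l\in\mathcal B_j}u_j^2/\lambda_l\le T$. By Hoeffding's lemma, it is subgaussian with variance proxy $T^{-1}\sum_j2^ju_j^2\le\lambda_1\le\sigma^2$. Its population risk is zero. Combining (13) and (14) gives $\mathbb E[\operatorname{gen}(S,W)]\ge\kappa\sqrt T/(12a^2)$, which proves (12). This settles the case $\sigma=\infty$.

**Large eigenvalues.** Let $\sigma=1$, and suppose that $N\ge1$ eigenvalues exceed $1$. Let $\Pi$ be the projection onto their eigenspace, and put $R_+=\sum_{\lambda>1}\log(1+\lambda)$. We show that
$$\mathfrak G_n\ge c\min\{1,\sqrt{R_+/n}\}.\tag{15}$$

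The covariance of $\Pi W$ has determinant at least $2^{-N}e^{R_+}$. A ball of radius $r\sqrt N$ in $\mathbb R^N$ has volume at most $(2\pi er^2)^{N/2}$. By (F5), there is a universal $r>0$ such that $\Pi W$ falls in any given such ball with probability at most $e^{-4-R_+/2}$.

Suppose that $I(U;W)\le R_+/4$, and let $W,W'$ be conditionally i.i.d. given $U$. Then $I(W;W')\le R_+/4$, so (3) gives
$$\mathbb P\bigl(\|\Pi(W-W')\|>r\sqrt N\bigr)\ge\tfrac12.\tag{16}$$

We use a random Fourier feature (Rahimi and Recht, 2007). Let $z=(\omega,\varphi)$, where $\omega\sim\mathcal N(0,\mathrm I_N/N)$ and $\varphi$ is independent and uniform on $[0,2\pi]$. Set
$$f(z,w)=\frac{\cos(\langle\omega,\Pi w\rangle+\varphi)}{\max\{1,\|\omega\|\}},\qquad\ell=1-f.$$
This loss is $1$-Lipschitz and $1$-subgaussian, and $f$ has mean zero in $z$.

Let $\Delta=\Pi(w-w')$ with $\|\Delta\|>r\sqrt N$. Then
$$\mathbb E_\omega[1-\cos\langle\omega,\Delta\rangle]\ge\alpha:=1-e^{-r^2/2}.$$
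Markov's inequality gives $\mathbb P(\|\omega\|^2>4/\alpha)\le\alpha/4$. Consequently,
$$\mathbb E_z\bigl(f(z,w)-f(z,w')\bigr)^2=\mathbb E_\omega\frac{1-\cos\langle\omega,\Delta\rangle}{\max\{1,\|\omega\|^2\}}\ge\frac\alpha4\cdot\frac\alpha2.$$
Together with (16), this gives $\mathbb E_z\mathbb E\operatorname{Var}(f(z,W)|U)\ge\alpha^2/32$.

Now generate $Z_1,\dots,Z_n$ by Lemma 11 with $\kappa=\frac12\min\{1,\sqrt{R_+/n}\}$. Each $U=Z_{<i}$ satisfies $I(U;W)\le R_+/4$. Hence $\mathbb E[\operatorname{gen}(S,W)]\ge\kappa\alpha^2/32$, which proves (15).

Since $R\le T+R_+$, inequalities (12) and (15) complete the proof. ∎

### A.6 Proof of Proposition 8

The bound for $P$ follows from Theorem 7. Assume that $W\sim P$ is centered. By (F1) and Hölder's inequality, $\mathbb E\|W\|\ge4a$ for a universal $a\in(0,1/4]$.

If $\mathbb E\|W-\hat W\|\le a$, then $\mathbb E\|W-\mathbb E[W|\hat W]\|\le2a$, and so $\mathbb E\|\mathbb E[W|\hat W]\|\ge2a$. Applying (7) to $\sqrt d\,W$ gives $I(W;\hat W)\ge a'd$ for a universal $a'\in(0,1/8]$. Thus $\mathfrak{RD}(\epsilon;P)\ge a'd$ for all $\epsilon\le a$.

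By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm a/\sqrt d\}^d$ of $\lfloor e^{a'd}\rfloor$ points with pairwise Hamming distances at least $d/4$. Their Euclidean distances are then at least $a$. Choose $d_0$ so that $|\mathcal C|\ge16$, and let $P'$ be uniform on $\mathcal C$. Its rate-distortion function is at most $a'd$ everywhere and vanishes for $\epsilon\ge a$. Hence it lies below that of $P$. The same argument applies to root-mean-square distortion.

Let $z$ be uniform on $\{\pm1\}^{\mathcal C}$, and set $\ell(z,w)=\frac a2(1-z_w)$ for $w\in\mathcal C$. Extend this to a $1$-Lipschitz function of $w\in\mathbb R^d$ with values in $[0,a]$.

Apply Lemma 11 to $P'$ with $f(z,w)=z_w$ and $\kappa=\frac12\min\{1,\sqrt{\log|\mathcal C|/n}\}$. For $W,W'$ conditionally i.i.d. given $Z_{<i}$, inequality (3) gives $\mathbb P(W=W')\le1/2$. Therefore
$$\mathbb E_z\mathbb E\operatorname{Var}(z_W|Z_{<i})=\mathbb P(W\ne W')\ge\tfrac12,$$
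and $\mathbb E[\operatorname{gen}(S,W)]\ge a\kappa/4$. ∎

### A.7 Proof of Lemma 9

Let $Y_s=\sqrt sX+G$. By Jensen's inequality and orthogonality,
$$\mathbb E\|\mathbb E[X|U]\|^2\le\mathbb E\|\mathbb E[X|Y_s]\|^2+\mathbb E\bigl\|\mathbb E[X|U,Y_s]-\mathbb E[X|Y_s]\bigr\|^2.$$
By (F4), the first term is at most $C_0sN$. The distribution $P_{X|Y_s}$ satisfies (F2) with $B=s\mathrm I$. Hence the second term is at most $\frac2sI(U;X|Y_s)\le\frac2sI(U;X)$. Optimizing over $s$ gives (7).

For (8), apply (F3) with and without conditioning on $U$:
$$I(U;Y_b)=I(X;Y_b)-I(X;Y_b|U)\le\frac12\int_0^b\mathbb E\|\mathbb E[X|U,Y_s]\|^2\,ds.$$
Now apply (7) to the pair $(U,Y_s)$, using $I(U,Y_s;X)\le I(U;X)+sN/2$. ∎

### A.8 Proof of Proposition 10

**The chain.** Fix an integer $K\ge k_0$ with $2^{K-m}\ge n$. Let $B_k$ be the diagonal matrix with entries
$$b_{k,l}=p_l\,\beta_{k-j}\qquad(l\in\mathcal B_j),$$
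where $\beta$ is defined in (9). Set $X^{(K+1)}=X$. For $k=K,K-1,\dots,k_0$, let
$$Y^{(k)}=B_k^{1/2}X^{(k+1)}+G^{(k)},$$
with fresh Gaussian noise, and draw $X^{(k)}$ afresh from the conditional distribution of $X^{(k+1)}$ given $Y^{(k)}$. Every $X^{(k)}$ has the distribution of $X$. We take $\hat X=X^{(k_0)}$.

**The rate.** We prove by downward induction that, for a universal $A$,
$$I(X;X^{(k)})\le I(X;Y^{(k)})\le A2^k\qquad(k_0\le k\le K).\tag{17}$$
Fix $k$ and write $Y=Y^{(k)}$. We denote its blocks by $Y_{[j]}$.

For the blocks $j\le k$, we use the Gaussian capacity bound and $\log(1+4^t)\le(2t+1)\log2$:
$$I\bigl(X^{(k+1)};Y_{[\le k]}\bigr)\le\frac12\sum_l\log p_l+\frac{\log2}2\sum_{t\ge0}2^{k-t}(2t+1)\le3\cdot2^k.\tag{18}$$
When $k=K$, there are no other blocks, and (17) holds for $A\ge3$.

Now let $k<K$ and consider a block $j=k+t$ with $t\ge1$. It has dimension $N=2^j$ and precision $b=2^{-3t/4}$, since $p_l=1$ there. Thus $bN=2^{k+t/4}$.

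Let $U=(X,Y_{[<j]})$. The variables $X$ and $Y_{[<j]}$ are conditionally independent given $X^{(k+1)}$, so
$$I(U;X^{(k+1)})\le I(X;X^{(k+1)})+I(Y_{[<j]};X^{(k+1)}).$$
The induction hypothesis, (18), and the capacity bound for the blocks between $k$ and $j$ give
$$I(U;X^{(k+1)})+\frac{bN}2\le A2^{k+1}+3\cdot2^k+\frac12\sum_{t'=1}^t2^{k+t'/4}\le(2A+7)\,2^{k+t/4}.$$
By (F1), the block $X^{(k+1)}_{[j]}$ is isotropic and log-concave. Inequality (8) therefore yields
$$I\bigl(X;Y_{[j]}\,\big|\,Y_{[<j]}\bigr)\le I(U;Y_{[j]})\le\frac{C_1}2\,2^{-3t/4}\sqrt{2^{k+t}(2A+7)2^{k+t/4}}=\frac{C_1}2\sqrt{2A+7}\;2^{k-t/8}.$$

Since $\sum_{t\ge1}2^{-t/8}<12$, the chain rule and (18) give
$$I(X;Y)\le\bigl(3+6C_1\sqrt{2A+7}\bigr)2^k.$$
This is at most $A2^k$ for a sufficiently large universal $A$, which proves (17).

**The distortion.** For a family of random vectors $\Delta=(\Delta_i)_{i\le n}$, define the seminorm
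$$\|\Delta\|_j^2:=\sum_i\sum_{l\in\mathcal B_j}p_l\,\mathbb E\Delta_{i,l}^2.$$

Fix $i$ and $k<K$. Given $(Z_i,Y^{(k)})$, the vector $X^{(k)}$ has distribution $P_{X^{(k+1)}|Y^{(k)}}$, which satisfies (F2) with $B=B_k$. Couple this distribution with $P_{X^{(k+1)}|Z_i,Y^{(k)}}$ as in (F2), and average over $Y^{(k)}$. We obtain a coupling of $P_{X^{(k+1)}|Z_i}$ and $P_{X^{(k)}|Z_i}$ whose difference $\Delta_i^{(k)}$ satisfies
$$\sum_lb_{k,l}\,\mathbb E\bigl(\Delta^{(k)}_{i,l}\bigr)^2\le2I(Z_i;X^{(k+1)}|Y^{(k)})\le2I(Z_i;X^{(k+1)}).$$
By (2), (17), and data processing, the sum of the right side over $i$ is at most
$$2(A2^{k+1}+\Gamma)\le(4A+2)2^k.$$
Hence, for every $j$,
$$\|\Delta^{(k)}\|_j^2\le(4A+2)\,2^j\,\frac{2^{k-j}}{\beta_{k-j}}.\tag{19}$$

For $k=K$, we use the original coupling $\Delta_i^{(K)}=X-X^{(K)}$. These two vectors are conditionally i.i.d. given $Y^{(K)}$, so $\mathbb E(X_l-X_l^{(K)})^2\le2/b_{K,l}$. Therefore
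$$\|\Delta^{(K)}\|_j^2\le2n\,2^j4^{j-K}\le2\cdot2^j\,2^{j-K},$$
and (19) holds in this case too.

For each $i$, glue these couplings conditionally on $Z_i$. This produces $X_i'$ with $(Z_i,X_i')\sim(Z_i,\hat X)$ and $X-X_i'=\sum_k\Delta_i^{(k)}$. By (19) and the triangle inequality,
$$\bigl\|(X-X_i')_{i\le n}\bigr\|_j\le\sqrt{(4A+2)2^j}\,\Bigl(\sum_{t\ge0}2^{-t/2}+\sum_{t<0}2^{t/8}\Bigr)\le C2^{j/2}.$$
This is (10). ∎

### A.9 Proof of Lemma 11

Draw $W\sim P$. Given $\xi_{<t}$, put $\bar f_t(x)=\mathbb E[f_t(x,W)|\xi_{<t}]$. Given $(W,\xi_{<t})$, draw $\xi_t$ with density
$$1+\kappa\bigl(f_t(x,W)-\bar f_t(x)\bigr)$$
with respect to $\nu_t$. This function is nonnegative and integrates to one.

Its conditional expectation given $\xi_{<t}$ equals one. Hence $\xi_t$ has distribution $\nu_t$ and is independent of $\xi_{<t}$.

Bounding the KL divergence by the $\chi^2$ divergence gives
$$I(\xi_t;W|\xi_{<t})\le\kappa^2\int\mathbb E(f_t-\bar f_t)^2\,d\nu_t\le\kappa^2,$$
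and the chain rule gives the information bound. Finally,
$$\mathbb E f_t(\xi_t,W)=\kappa\int\mathbb E\bigl[f_t(f_t-\bar f_t)\bigr]\,d\nu_t=\kappa\int\mathbb E\operatorname{Var}\bigl(f_t(x,W)\,\big|\,\xi_{<t}\bigr)\,\nu_t(dx).\qquad∎$$
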